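# A least-squares proof of the Kalman-Yakubovich-Popov lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kalman-Yakubovich-Popov (KYP) lemma equates the solvability of a linear matrix inequality (LMI) with a frequency-domain condition. We give a short proof of the lemma in the form stated by Vandenberghe and Balakrishnan. The idea is to minimize the norm of the positive part of the Riccati residual. If the minimum is not zero, an eigenvector of the closed-loop matrix supplies a frequency at which the condition fails. The argument covers two cases.

- For the *strict* LMI, the real matrices $A$, $B$ and $M=M^T$ are arbitrary. A small perturbation, removed at the end, ensures that the minimum is attained.
- For the *nonstrict* LMI, $(A,B)$ is assumed controllable, and no perturbation is needed.

The proof uses no theorem of alternatives and no rank-one decomposition of a dual solution.

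## 1 Introduction

The KYP lemma has been proved in many ways, for example by spectral factorization and by optimal control (see [4, 10] and the history in [2]). The shortest proofs we know are those of Rantzer [7] and of Vandenberghe and Balakrishnan [1, 8]. For a system with $n$ states and $m$ inputs, they have three stages.

- A separating hyperplane theorem turns infeasibility of the LMI into a positive semidefinite dual matrix of order $n+m$.
- The dual matrix is factored, and a lemma on the factors produces an auxiliary unitary or skew-symmetric matrix.
- The auxiliary matrix is diagonalized. This splits the dual matrix into rank-one terms, at least one of which violates the frequency condition.

The later proofs in [9, 11] also combine separation with a structure theorem for dual solutions.

In this paper we replace these stages by one unconstrained minimization and the choice of one eigenvector. Minimizing a distance is the usual way to prove separation theorems. The gain comes from applying it to the $n\times n$ *Riccati residual* instead of the LMI, which has two consequences.

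- The optimality condition is a homogeneous Lyapunov equation for the closed-loop matrix. That matrix is given by a formula, so no auxiliary matrix has to be constructed.
- The residual is positive on *every* nonzero vector in the range of its positive part. Any closed-loop eigenvector in that range will therefore do, and nothing has to be split into a sum.

The only added step is a passage to the limit in the strict case.

The theorems are Theorems 3 and 4 of [8], and only the proof is offered as new. Several of its ingredients are known. Inequality (1) below is the standard projection onto a semidefinite cone [3]. Polyak and Tempo [6] used the positive part of a Riccati residual as the objective of a numerical method. Adding small artificial inputs is a familiar device in the strict bounded real lemma [5]. A Lyapunov equation for the closed-loop matrix appears in the treatment of the dual LQR problem in [8, §4.2].

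## 2 Riccati inequalities

### 2.1 Definitions

Throughout, $A\in\mathbf{R}^{n\times n}$, $B\in\mathbf{R}^{n\times m}$ and $M=M^T\in\mathbf{R}^{n\times n}$. The variable $P$ is real and symmetric. Inequalities between symmetric matrices are in the semidefinite sense, and $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.

The *positive part* $X_+$ of a symmetric matrix $X$ is obtained by replacing its negative eigenvalues by zero. Thus $X_+\geq 0$, $X-X_+\leq 0$ and $XX_+=X_+^2$. Moreover,

$$\|X_+\|\leq\|X-Y\|\quad\text{for all } Y\leq 0, \tag{1}$$

because in an orthonormal eigenbasis of $X$, each diagonal entry of $X-Y$ is at least the corresponding eigenvalue of $X$. Equality holds for $Y=X-X_+$. So $\|X_+\|$ is the distance from $X$ to the negative semidefinite matrices, and is continuous in $X$.

### 2.2 The strict inequality

**Theorem 1** *Let $A$, $B$ and $M=M^T$ be arbitrary. There is a $P=P^T$ with*

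$$\begin{bmatrix}A^TP+PA-M & PB\\ B^TP & -I\end{bmatrix}<0 \tag{2}$$

*if and only if, for all $\omega\in\mathbf{R}$, $u\in\mathbf{C}^n$ and $v\in\mathbf{C}^m$,*

$$(j\omega I-A)u=Bv,\ \ (u,v)\neq 0\ \Longrightarrow\ v^*v+u^*Mu>0. \tag{3}$$

Necessity is the usual calculation. If $Au+Bv=j\omega u$, the quadratic form of the matrix in (2) takes at $(u,v)$ the value

$$2\,\mathbf{Re}\,(j\omega\,u^*Pu)-u^*Mu-v^*v=-(v^*v+u^*Mu). \tag{4}$$

Hence (2) implies (3).

For the converse, suppose that (2) is infeasible. Fix $0<\epsilon\leq 1$ and put

$$G=BB^T+\epsilon I,\qquad R(P)=A^TP+PA+PGP-M+\epsilon I. \tag{5}$$

By a Schur complement, (2) is the inequality $R(P)<\epsilon(I+P^2)$. Therefore no $P$ satisfies $R(P)\leq 0$. Since

$$\sqrt n\,\|R(P)_+\|\ \geq\ \mathbf{Tr}\,R(P)\ \geq\ \epsilon\|P\|^2-2\|A\|\,\|P\|-\mathbf{Tr}\,M,$$

the function $\|R(P)_+\|$ attains its minimum. Let $P$ be a minimizer, and define

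$$Z=R(P)_+\neq 0,\qquad F=A+GP.$$

*Step 1: the optimality condition.* For symmetric $H$ and real $t$, minimality and (1) with $Y=R(P)-Z$ give

$$\|Z\|^2\ \leq\ \|R(P+tH)_+\|^2\ \leq\ \|Z+t(F^TH+HF)+t^2HGH\|^2. \tag{6}$$

The right-hand side is a polynomial in $t$ that is smallest at $t=0$. Its linear coefficient $2\,\mathbf{Tr}\,H(FZ+ZF^T)$ therefore vanishes for every symmetric $H$, so

$$FZ+ZF^T=0. \tag{7}$$

*Step 2: an eigenvector.* By (7), $F$ maps the range of $Z$ in $\mathbf{C}^n$ into itself. Hence $Fu=\lambda u$ for some unit vector $u=Zy$. Then

$$0=y^*(FZ+ZF^T)y=2\,(\mathbf{Re}\,\lambda)\,y^*Zy,$$

and $y^*Zy>0$, so $\lambda=j\omega$ with $\omega$ real. It follows that $u^*(F^TP+PF)u=0$. Because $R(P)=F^TP+PF-PGP-M+\epsilon I$, we obtain

$$0<y^*Z^3y=u^*R(P)u=\epsilon-u^*(M+PGP)u.$$

In terms of $v=B^TPu$ and $w=\sqrt\epsilon\,Pu$, we have shown that

$$\|u\|=1,\qquad (j\omega I-A)u=Bv+\sqrt\epsilon\,w,\qquad u^*Mu+v^*v+w^*w<\epsilon. \tag{8}$$

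*Step 3: the limit.* The inequality in (8) bounds $v$ and $w$ independently of $\epsilon$, and the equation then bounds $\omega$. So $(u,v,w,\omega)$ converges along some sequence $\epsilon\to 0$. The limit satisfies

$$\|u\|=1,\qquad (j\omega I-A)u=Bv,\qquad u^*Mu+v^*v\leq 0,$$

and (3) fails. This completes the proof. ∎

**Remarks:**

- The proof never inverts $j\omega I-A$, and it allows an indefinite $M$ and uncontrollable modes on the imaginary axis.

  For instance, take the example of [8]:
  $$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=0,\qquad M=-I.$$
  Here $P=0$ is a minimizer, with $Z=(1+\epsilon)I$ and $F=A$. Step 2 can take $u=(1,j)/\sqrt2$, which gives $\omega=1$ and $v=0$.

- The strict lemma with a general weight [4, Theorem 1.6] follows for real data by a change of variables. Suppose $v^*v+u^*Mu$ is replaced by $u^*Qu+2\,\mathbf{Re}\,(u^*Sv)+v^*Wv$. The LMI and the frequency condition (with $\omega=\infty$ included) both require $W>0$. The substitution $\tilde v=W^{1/2}(v+W^{-1}S^Tu)$ then reduces the statement to Theorem 1 with data $A-BW^{-1}S^T$, $BW^{-1/2}$ and $Q-SW^{-1}S^T$.

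### 2.3 The nonstrict inequality

For controllable systems the same argument works with $\epsilon=0$.

**Theorem 2** *Let $(A,B)$ be controllable. There is a $P=P^T$ with*

$$\begin{bmatrix}A^TP+PA-M & PB\\ B^TP & -I\end{bmatrix}\leq 0 \tag{9}$$

*if and only if, for all $\omega\in\mathbf{R}$, $u\in\mathbf{C}^n$ and $v\in\mathbf{C}^m$,*

$$(j\omega I-A)u=Bv\ \Longrightarrow\ v^*v+u^*Mu\geq 0. \tag{10}$$

Necessity again follows from (4). For the converse, set $\epsilon=0$ in (5), so that (9) is equivalent to $R(P)\leq 0$. By Lemma 1 below, $\|R(P)_+\|$ has a minimizer. If (9) is infeasible, then $Z\neq 0$ at this minimizer, which is all that Steps 1 and 2 require. They yield (8) with $\epsilon=0$ and $w=0$, so (10) fails. ∎

**Lemma 1** *If $(A,B)$ is controllable and $\epsilon=0$, then $\|R(P)_+\|\to\infty$ as $\|P\|\to\infty$.*

This lemma corresponds to one half of the controllability criterion in [8, Lemma 1], and we prove it directly. If it were false, there would be a constant $c$ and matrices $P_k$ with $\|P_k\|\to\infty$ and

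$$A^TP_k+P_kA+P_kBB^TP_k\leq M+cI.$$

Passing to a subsequence, we may assume $P_k/\|P_k\|\to\Pi\neq 0$. Dividing by $\|P_k\|^2$ gives $\Pi BB^T\Pi\leq 0$ in the limit, so $\Pi B=0$. Dropping the nonnegative quadratic term and dividing by $\|P_k\|$ gives $N=A^T\Pi+\Pi A\leq 0$.

If $\Pi x=0$, then $x^TNx=0$, and hence $0=Nx=\Pi Ax$. The nullspace of $\Pi$ is thus invariant under $A$ and contains the range of $B$. Controllability forces $\Pi=0$, a contradiction. ∎

## 3 Conclusions and implications for computation

We have derived the strict KYP lemma for arbitrary real data, and the nonstrict lemma for controllable systems, from the optimality condition of one least-squares problem. The tools are the spectral theorem for symmetric matrices, the existence of an eigenvector, and compactness.

The argument also has a computational reading. Take $\epsilon=0$ and any symmetric $P$, and form $Z=R(P)_+$, $F=A+BB^TP$ and $D=FZ+ZF^T$. There are three possibilities.

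- If $Z=0$, then $P$ solves (9).
- If $D\neq 0$, the second inequality in (6) shows that a small step in the direction $-D$ reduces $\|R(P)_+\|$.
- If $Z\neq 0$ and $D=0$, then Step 2 applies. Every eigenvalue of $F$ on the range of $Z$ has the form $j\omega$, and (10) fails at each of these frequencies.

The quantities needed for a descent step therefore also provide the certificate of infeasibility. We have not studied the convergence or the efficiency of a method built on this observation.
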